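# An Elementary Convergence Proof for Smoothed Matrix-Polar Spectral Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of the global convergence theorem of Liu, Chen, Liu, and Xu for smoothed matrix-polar gradient flows, with and without momentum, under the original assumptions. Besides the usual energy identity, the proof has two ingredients. Expanding one square shows that the feedback law is Lipschitz and is the gradient of its potential. Averaging over one unit of time then bounds the gradient and the momentum by the energy lost during that time. Singular-value calculus, operator Lipschitz theorems, Barbalat's lemma, and LaSalle's principle are not needed. The same calculations give the $\mathcal O(1/T)$ stationarity rate of the momentum flow and lead to an improvement of its convex rate from $\mathcal O(T^{-1/2})$ to $\mathcal O(1/T)$.

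## I. Introduction

The weights of a neural-network layer form a matrix, and the Muon optimizer [1] exploits this by moving them along the polar factor of a momentum matrix. Because the polar factor is discontinuous where the rank drops, continuous-time models often replace it by
$$h_\epsilon(Z)=Z(Z^\top Z+\epsilon I)^{-1/2},\qquad \epsilon>0.$$
For an objective $f$ on $\mathbb R^{m\times n}$, this gives the direct flow
$$\dot W=-h_\epsilon(\nabla f(W))\tag{1}$$
and the momentum flow
$$\dot W=-h_\epsilon(M),\qquad \dot M=a\nabla f(W)-bM,\qquad a,b>0.\tag{2}$$
The main result of Liu, Chen, Liu, and Xu [2, Proposition 1 and Theorem 1] is that (1) is well posed and converges to the stationary set when $f$ is coercive with locally Lipschitz gradient. Their Theorem 2 is the counterpart for (2). We prove all three statements in full.

Existing proofs have a matrix part and a dynamical part. In [2], the matrix part uses the derivative of a trace function, a symmetric dilation, and a Lipschitz theorem for matrix functions. Mustafi, Mukherjee, and Sriperumbudur [3], who studied the same feedback and energy earlier, use Fenchel conjugates of functions of singular values. Makras and Sabanis [4] use the dilation and Kittaneh's theorem [5].

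For the dynamical part, [2] applies Barbalat's lemma to (1) and LaSalle's principle to (2). The latter argument also appears for general damped Hamiltonian systems in [6, Proposition 2.2]. It gives no rate, so a further argument is needed for rates. That argument differentiates the cross term $\langle\nabla f(W),M\rangle$ [2], [3], a familiar device for damped gradient systems [7].

These proofs are short once the general theorems are granted. Our aim is to remove those theorems while keeping the proof short. The contributions are the following.

- First, one matrix identity gives the Lipschitz bound, the monotonicity, and the gradient formula together. Its proof involves no differentiation.
- Second, one averaging argument replaces Barbalat's lemma, LaSalle's principle, and the cross term. It does not differentiate $\nabla f(W(t))$ or use the invariance of limit sets.
- Third, we obtain an $\mathcal O(1/T)$ convex rate for (2), at both the averaged and the current state.

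Both ingredients have classical roots. The square we expand is the one behind the best-approximation property of the polar factor [8], and the resulting Lipschitz bound is of the type studied in [9]. Stacking a matrix on an identity block is familiar from polar-decomposition algorithms [10]. Estimating a state by the energy lost over a unit interval is the idea of Nakao's method [11]. For (1), the averaging step is an instance of the known fact that an $L^2$ function with an $L^2$ derivative vanishes at infinity; see [12] for direct proofs of such statements. What we contribute is the short proof that these ideas give for (1) and (2).

Section II treats the feedback law, Section III convergence, and Section IV rates. Appendices A–C contain the proof of the main result, and Appendix D proves the rates.

*Notation.* We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, $\|X\|=\langle X,X\rangle^{1/2}$, and $d=\min\{m,n\}$. The symbol $\preceq$ is the positive semidefinite order. The stationary set is $\mathcal S=\{W:\nabla f(W)=0\}$, and $\omega(\cdot)$ is the set of limit points, as $t\to\infty$, of the trajectory with the given initial value. Along a trajectory, $G(t)=\nabla f(W(t))$. For a continuous matrix-valued function $U$, put
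$$[U]_t=\Big(\int_t^{t+1}\|U(r)\|^2\,dr\Big)^{1/2}.$$
By Cauchy–Schwarz, $\int_t^{t+1}\|U(r)\|\,dr\le[U]_t$.

## II. Smoothed Spectral Feedback Law

Fix $\epsilon>0$ and drop it from the subscripts. Set
$$S_Z=(Z^\top Z+\epsilon I)^{1/2},\qquad h(Z)=ZS_Z^{-1},\qquad \Phi(Z)=\operatorname{Tr}(S_Z-\sqrt\epsilon I).$$
The smoothed polar factor of $Z$ is the upper block of the exact polar factor of a taller matrix. Indeed, define
$$\widehat Z=\begin{pmatrix}Z\\ \sqrt\epsilon I\end{pmatrix},\qquad 
Q_Z=\widehat ZS_Z^{-1}=\begin{pmatrix}h(Z)\\ \sqrt\epsilon S_Z^{-1}\end{pmatrix}.$$
Since $\widehat Z^\top\widehat Z=S_Z^2$, we have
$$\widehat Z=Q_ZS_Z,\qquad Q_Z^\top Q_Z=I.\tag{3}$$

**Lemma 1 (Feedback properties).** For all $Y,Z\in\mathbb R^{m\times n}$:

(i) $\|h(Z)-h(Y)\|\le\|Z-Y\|/\sqrt\epsilon$.

(ii) $\|h(Z)\|\le\sqrt d$ and $\langle Z,h(Z)\rangle\ge\|Z\|^2/\sqrt{\|Z\|^2+\epsilon}$.

(iii) $\Phi$ is coercive, $\nabla\Phi=h$, and $0\le\Phi(Z)\le\langle Z,h(Z)\rangle$.

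These properties are known [2]–[4]. Appendix A derives them from (3). Part (iii) is needed only for the momentum flow.

## III. Smoothed Spectral Gradient Flow

The hypotheses are those of [2].

**Assumption 1.** The objective $f$ is $C^1$, and its gradient is Lipschitz on bounded sets.

**Assumption 2.** The objective is bounded below, and $f(W)\to\infty$ as $\|W\|\to\infty$.

When both hold, $f$ attains its minimum $f_*$, and we write $E(t)=f(W(t))-f_*$.

Beyond elementary calculus and linear algebra, we use only the basic existence theorem for ODEs [13, Ch. 2]. It says that a locally Lipschitz vector field on $\mathbb R^N$ has a unique maximal forward solution from each initial point, and that this solution is unbounded if its lifetime is finite.

Both flows have the form $\dot W=-h(U)$, with $U=G$ in (1) and $U=M$ in (2). Suppose that $W$ is bounded. Let $L$ be a Lipschitz constant of $\nabla f$ on its range, and put $\ell=L/\sqrt\epsilon$. Lemma 1(i) and $h(0)=0$ give
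$$\|G(r)-G(t)\|\le L\int_t^r\|h(U(s))\|\,ds\le\ell\,[U]_t,\qquad t\le r\le t+1.\tag{4}$$
Thus the gradient is almost constant on any unit interval where $U$ is small on average. Both convergence proofs rest on this inequality.

### A. Direct Spectral Gradient Flow

**Proposition 1 (Well-posedness).** Under Assumption 1, equation (1) has exactly one solution on $[0,\infty)$ for each initial value $W_0$. It satisfies $\|\dot W(t)\|\le\sqrt d$ and $\|W(t)-W_0\|\le\sqrt d\,t$.

Under both assumptions, the set $\mathcal L_0=\{f\le f(W_0)\}$ is compact. Put $K_G=\max_{\mathcal L_0}\|\nabla f\|$ and $c=(K_G^2+\epsilon)^{-1/2}$.

**Theorem 1 (Convergence of the direct flow).** Under Assumptions 1 and 2, each solution of (1) stays in $\mathcal L_0$, and
$$\int_0^\infty\|G(t)\|^2\,dt\le\frac{E(0)}c,\qquad \|G(t)\|\le(1+\ell)\,[G]_t\longrightarrow0.\tag{5}$$
In particular, $\omega(W_0)\subseteq\mathcal S$.

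See Appendix B for both proofs.

### B. Momentum-Augmented System

For (2) we use the standard energy [2], [3], [6],
$$V(t)=aE(t)+\Phi(M(t)),$$
and write $V_0=V(0)$ and $K_M=\sup_{t\ge0}\|M(t)\|$.

**Theorem 2 (Convergence of the momentum flow).** Under Assumptions 1 and 2, the solution of (2) from any $(W_0,M_0)$ is unique, global, and bounded. For all $t\ge0$,
$$\|M(t)\|^2+a^2\|G(t)\|^2\le C\,\big(V(t)-V(t+1)\big),\tag{6}$$
where $C=16(1+b+a\ell)^2\sqrt{K_M^2+\epsilon}\,/\,b$. The right side tends to zero, so $\omega(W_0,M_0)\subseteq\mathcal S\times\{0\}$.

See Appendix C for the proof. The idea is that, by (4), the function $s\mapsto M(t+s)$ on $[0,1]$ is close to the affine function $M(t)+s\,aG(t)$. An affine function that is small in mean square has a small intercept and a small slope.

## IV. Convergence Rate Results

### A. Rates for the Direct Flow

The rates in [2, Theorems 3–5] follow, with the same constants, from the energy inequality in Appendix B. The deductions are the standard ones used in [2], and we include them for completeness.

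**Theorem 3 (Direct rates).** Under Assumptions 1 and 2, solutions of (1) satisfy the following for every $T>0$.

(i) $\min_{0\le t\le T}\|G(t)\|^2\le E(0)/(cT)$.

(ii) If $f$ is convex, $E(0)>0$, and $R_0=\max_{W\in\mathcal L_0}\operatorname{dist}(W,\operatorname{argmin}f)$, then
$$E(T)\le\frac{R_0^2E(0)}{R_0^2+cTE(0)}.$$

(iii) If $\|\nabla f\|^2\ge2\mu(f-f_*)$ on $\mathcal L_0$, then $E(T)\le e^{-2\mu cT}E(0)$.

### B. Rates for the Momentum Flow

Since the right side of (6) telescopes, the convergence proof already contains a stationarity rate.

**Theorem 4 (Momentum stationarity rate).** Under Assumptions 1 and 2, solutions of (2) satisfy
$$\int_0^\infty\|G(t)\|^2\,dt\le\frac{CV_0}{a^2},\qquad \min_{0\le t\le T}\|G(t)\|^2\le\frac{CV_0}{a^2T}\quad(T>0).$$

For convex $f$, fix a minimizer $W^*$ and put
$$\bar W_T=\frac1T\int_0^TW(t)\,dt,\qquad D=\sup_{t\ge0}\|W(t)-W^*\|,$$
$$A=\tfrac12b\sqrt\epsilon\,D^2+2K_MD+(D+1/b)V_0.$$

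**Theorem 5 (Momentum convex rate).** Under Assumptions 1 and 2 with $f$ convex, solutions of (2) satisfy, for every $T>0$,
$$f(\bar W_T)-f_*\le\frac A{aT},\qquad f(W(T))-f_*\le\frac{A+V_0/b}{aT}.$$

See Appendix D for the three proofs.

**Remark 1 (Scope).** Theorem 4 has the same order as [2, Theorem 6], with a different constant. Theorem 5 strengthens [2, Theorem 7], which gives $\mathcal O(T^{-1/2})$ for the averaged state. The finite-horizon approximation and the local descent-rate comparison in [2] are separate from the convergence theorem and are not treated here.

## V. Conclusion

Convergence of both flows follows from the energy identity and two elementary observations: the feedback is a block of an exact polar factor, and the gradient changes little over an interval on which little energy is lost. Because the second observation is quantitative, a single inequality gives both convergence and the stationarity rate of the momentum flow. Its constant blows up as $\epsilon\to0$, so the argument does not cover the unsmoothed flow.

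## Appendix A. Proof of the Feedback Properties

*Proof of Lemma 1.* Let $B(Z,Y)=\frac12\|(Q_Z-Q_Y)S_Z^{1/2}\|^2$. Expanding the square with (3) gives
$$B(Z,Y)=\operatorname{Tr}S_Z-\langle Q_Y,\widehat Z\rangle=\Phi(Z)-\Phi(Y)-\langle h(Y),Z-Y\rangle.\tag{7}$$
The second equality holds because $\langle Q_Y,\widehat Y\rangle=\operatorname{Tr}S_Y$ and the lower block of $\widehat Z-\widehat Y$ is zero.

(i) We have $S_Y,S_Z\succeq\sqrt\epsilon I$, and $h(Z)-h(Y)$ is a block of $Q_Z-Q_Y$. Hence, by (7),
$$\sqrt\epsilon\,\|h(Z)-h(Y)\|^2\le B(Z,Y)+B(Y,Z)=\langle h(Z)-h(Y),Z-Y\rangle.\tag{8}$$
Thus $h$ is monotone, and Cauchy–Schwarz gives (i).

(ii) The matrix $h(Z)^\top h(Z)\preceq Q_Z^\top Q_Z=I$ has rank at most $d$, so its trace is at most $d$. The second bound follows from $\langle Z,h(Z)\rangle=\operatorname{Tr}(ZS_Z^{-1}Z^\top)$ and $S_Z\preceq\sqrt{\|Z\|^2+\epsilon}\,I$.

(iii) By (8) and (i), $0\le B(Z,Y)\le\|Z-Y\|^2/\sqrt\epsilon$, so (7) says that $\nabla\Phi(Y)=h(Y)$. The two bounds on $\Phi(Z)$ are $B(Z,0)\ge0$ and $B(0,Z)\ge0$. Coercivity follows from $\operatorname{Tr}S_Z\ge\|S_Z\|\ge\|Z\|$. ∎

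## Appendix B. Proofs for the Direct Flow

*Proof of Proposition 1.* By Lemma 1, the vector field is locally Lipschitz and has norm at most $\sqrt d$. The unique maximal solution therefore obeys the stated bounds, which exclude a finite lifetime. ∎

*Proof of Theorem 1.* Since $\dot E=-\langle G,h(G)\rangle\le0$, the solution stays in $\mathcal L_0$. Lemma 1(ii) then gives
$$\dot E\le-c\,\|G\|^2.\tag{9}$$
Integration proves the first bound in (5), and hence $[G]_t\to0$. By (4),
$$\|G(t)\|\le\|G(r)\|+\ell\,[G]_t,\qquad t\le r\le t+1.$$
Averaging over $r$ proves the second bound. Since $\nabla f$ is continuous, it vanishes at every limit point of $W$. ∎

## Appendix C. Proof for the Momentum Flow

*Proof of Theorem 2.* The vector field is locally Lipschitz. Along the maximal solution, Lemma 1 gives
$$\dot V=-a\langle G,h(M)\rangle+\langle h(M),aG-bM\rangle=-b\langle M,h(M)\rangle\le0.\tag{10}$$
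Both $f-f_*$ and $\Phi$ are nonnegative and coercive, so the solution is bounded and therefore global. By Lemma 1(ii),
$$[M]_t^2\le\frac{\sqrt{K_M^2+\epsilon}}{b}\,\big(V(t)-V(t+1)\big).\tag{11}$$

For $0\le s\le1$, integrating the equation for $M$ gives
$$M(t)+s\,aG(t)=M(t+s)+\int_t^{t+s}\big(bM(r)+a(G(t)-G(r))\big)\,dr.$$
By (4), the integral has norm at most $(b+a\ell)[M]_t$. As a function of $s$, the right side therefore has $L^2(0,1)$ norm at most $(1+b+a\ell)[M]_t$. To the left side we apply
$$\int_0^1\|X+sY\|^2\,ds=\|X\|^2+\langle X,Y\rangle+\tfrac13\|Y\|^2\ge\tfrac1{16}\big(\|X\|^2+\|Y\|^2\big),$$
which holds because $(1-\frac1{16})(\frac13-\frac1{16})>\frac14$. This yields
$$\|M(t)\|^2+a^2\|G(t)\|^2\le16(1+b+a\ell)^2\,[M]_t^2,$$
and (11) gives (6).

Finally, $V$ is nonincreasing and nonnegative, so $V(t)-V(t+1)\to0$. Hence $M(t)\to0$ and $G(t)\to0$, and every limit point lies in $\mathcal S\times\{0\}$. ∎

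## Appendix D. Proofs of the Rates

### A. Direct Flow

*Proof of Theorem 3.* Part (i) follows from the integral bound in (5).

For (ii), convexity applied with a nearest minimizer gives $E\le R_0\|G\|$. By (9), $\frac d{dt}(1/E)\ge c/R_0^2$ while $E>0$, and integration gives the claim. If $E$ reaches zero, it stays there.

For (iii), inequality (9) shows that $e^{2\mu ct}E(t)$ is nonincreasing. ∎

### B. Momentum Stationarity

*Proof of Theorem 4.* Integrating (6) gives, for every $T>0$,
$$a^2\int_0^T\|G\|^2\,dt\le C\Big(\int_0^1V\,dt-\int_T^{T+1}V\,dt\Big)\le CV_0.$$
Both claims follow. ∎

### C. Momentum Convex Rate

*Proof of Theorem 5.* We first compare the feedback with its linear part; a related estimate appears in [4]. We have $M-\sqrt\epsilon\,h(M)=h(M)(S_M-\sqrt\epsilon I)$, where $h(M)^\top h(M)\preceq I$ and $S_M-\sqrt\epsilon I\succeq0$. Therefore
$$\|M-\sqrt\epsilon\,h(M)\|\le\|S_M-\sqrt\epsilon I\|\le\Phi(M)\le\langle M,h(M)\rangle=-\dot V/b.\tag{12}$$

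Let $X=W-W^*$ and, as in the usual analysis of the heavy-ball equation [14], set
$$P=\tfrac12b\sqrt\epsilon\,\|X\|^2-\langle M,X\rangle.$$
Convexity gives $\langle G,X\rangle\ge E$. With (12), it follows that
$$\dot P=-a\langle G,X\rangle+b\langle M-\sqrt\epsilon\,h(M),X\rangle+\langle M,h(M)\rangle\le-aE-(D+1/b)\dot V.$$
Since $P(0)-P(T)\le\frac12b\sqrt\epsilon D^2+2K_MD$, integration yields $a\int_0^TE\,dt\le A$. Jensen's inequality now proves the bound at $\bar W_T$.

By (12), we also have $\int_0^T\Phi(M)\,dt\le V_0/b$. Since $V$ is nonincreasing,
$$aTE(T)\le TV(T)\le\int_0^TV\,dt\le A+V_0/b,$$
which is the bound at $W(T)$. ∎
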